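\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Dcal}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Simple Proofs of Privacy Attacks on Trained Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

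\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the membership inference theorem of Smorodinsky, Vardi and Safran: on nearly orthogonal data, a 2-layer ReLU network at a KKT point of the maximum-margin problem places every training point on the margin, and has a much smaller output on a fresh point. The proof rests on one identity. It needs no case analysis and no lower bound on the KKT multipliers. We also give a short proof of their univariate reconstruction theorem, which shows that its local optimality assumption can be dropped.
\end{abstract}

\section{Introduction}

Gradient flow on a homogeneous network that fits its training data converges in direction to a KKT point of a maximum-margin problem \citep{lyu2020,ji2020}. The KKT equations tie the weights to the training points, and \citet{haim2022} used them to recover training images in experiments. \citet{svs2026}, henceforth SVS, proved that such leakage must occur in 2-layer ReLU networks. Their main theorem says that in high dimension, the size of the output alone tells a training point from a fresh one. Their second theorem says that in one dimension, an attacker can list candidates of which at least a quarter are training points.

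Both proofs go through case analyses. The first separates the neurons by the sign of their outgoing weight, and bounds weighted sums of multipliers from above and from below, according to the label. The second builds three perturbed networks and expands their norms. In this paper we replace both by direct arguments from the KKT equations.

After listing our contributions and the related work, we fix the setting in Section~\ref{sec:background}. Section~\ref{sec:high} treats membership inference and Section~\ref{sec:one} treats reconstruction. The appendices contain the complete proofs, which use no result of SVS or of any other paper.

\subsection*{Our contributions}
\begin{itemize}
\item We reprove the membership inference theorem (SVS, Theorem~3.2). We expand the network over the training points so that each coefficient is largest at its own training point. This gives a single upper bound on the output, and both claims of the theorem follow from it. We obtain the bound that the proof in SVS derives, with half the leading constant, and with failure probability $2\tau$ in place of $4\tau$. Their printed statement abbreviates this bound in a way that needs a small correction (Remark~\ref{rmk:delta}).

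\item We reprove the reconstruction theorem (SVS, Theorem~4.4), with the same algorithm and the same fraction $\frac14$, without assuming local optimality. A linear relation between three unit vectors in the plane takes the place of the perturbations.
\end{itemize}

\subsection*{Related Work}

We review the work that is closest to our arguments. We know of no proof of either theorem other than those in SVS.

\paragraph{KKT points on nearly orthogonal data.}
\citet{vardi2022} proved that all training points lie on the margin when they are nearly orthogonal and of equal norm. Their proof examines the training point with the largest weighted multiplier. Related bounds on the multipliers appear in \citet{frei2023a,frei2023b}, and Lemmas~B.3 and~B.4 of SVS follow the same scheme. We keep the choice of an extremal training point from these works. Unlike them, we never separate positive from negative neurons. The view of a KKT point as a kernel expansion over the training set goes back to \citet{lyu2020}; what we add is a choice of coefficients that can be compared across inputs. For linear classifiers, \citet{hsu2021} characterize when all points are support vectors by a leave-one-out condition, which is close in spirit to our treatment of a point with a zero multiplier as a fresh point. Lemma~\ref{lma:size} is the trace argument of \citet{welch1974}.

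\paragraph{Univariate networks.}
\citet{safran2022} used the KKT equations to limit the number of breakpoints between consecutive margin points, and \citet{kornowski2023} analyzed local minima by perturbing neurons. Our Lemma~\ref{lma:direction} is a version of the former idea, which SVS also use. The mechanism behind it is that the dual certificate is linear wherever the activation pattern is fixed; see \citet{delgrande2026}. The new step is Lemma~\ref{lma:empty}.

\paragraph{Data reconstruction attacks.}
\citet{drabik2026} characterize the minimal-norm univariate classifiers, under a mild condition on the data, and deduce an attack in which every extracted point is a training point. This requires a global minimizer or a free skip connection, so it does not cover the theorem of SVS. Their skip connection absorbs the affine difference between a neuron and its reversal, and the always-active neuron plays a loosely similar role for us. \citet{refael2025} study the limits of KKT-based reconstruction in higher dimensions.

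\section{Preliminaries and notation}\label{sec:background}

The training set is $\{(\bx_i,y_i)\}_{i=1}^n\subseteq\reals^d\times\{-1,1\}$. With $\relu{t}\coloneqq\max(0,t)$, the network is
\[
\Phi(\bx)=\Phi(\btheta;\bx)=\sum_{j=1}^k v_j\relu{\bw_j^\top\bx+b_j},\qquad \btheta=(\bw_j,b_j,v_j)_{j=1}^k.
\]
The maximum-margin problem is to minimize $\frac12\|\btheta\|^2$ subject to $y_i\Phi(\btheta;\bx_i)\ge1$ for all $i$. As in SVS, we take $\btheta$ to be a positive multiple of a KKT point of this problem.

\begin{assumption}\label{asmp:KKT}
The \emph{margin value} $m\coloneqq\min_i y_i\Phi(\bx_i)$ is positive, and there are $\lambda_1,\dots,\lambda_n\ge0$ such that
\begin{equation}\label{eq:kkt}
\btheta=\sum_{i=1}^n\lambda_iy_i\nabla_{\btheta}\Phi(\btheta;\bx_i),
\qquad\text{and}\qquad
y_i\Phi(\bx_i)=m\ \text{ whenever }\lambda_i>0.
\end{equation}
\end{assumption}

In the gradient, the derivative of neuron $j$'s ReLU at $\bx_i$ is a number $\sigma'_{i,j}$. It equals $1$ if $\bw_j^\top\bx_i+b_j>0$, in which case the neuron is \emph{active} on $\bx_i$. It equals $0$ if $\bw_j^\top\bx_i+b_j<0$, and otherwise it may be any number in $[0,1]$. A point $\bx$ \emph{lies on the margin} if $|\Phi(\bx)|=m$. We call $\bx_i$ a \emph{support vector} if $\lambda_i>0$, so every support vector lies on the margin.

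\section{High dimensional input}\label{sec:high}

Here $\bx_1,\dots,\bx_n$ and a fresh point $\bx$ are drawn independently from a distribution $\Dcal$, and the labels are arbitrary. The following is Assumption~3.1 of SVS, with names given to its asymptotic terms. The quantities $\Dcal$, $n$ and $\tau$ may depend on $d$.

\begin{assumption}\label{asmp:data}
There are $\tau>0$, a constant $c>0$ and $\epsilon=o_d(1)$ such that independent $\bx,\bx'\sim\Dcal$ satisfy:
\begin{enumerate}
\item $\Pr\left[n|\bx^\top\bx'|\le\epsilon d\right]\ge1-\tau/n^2$.
\item $\Pr\left[\|\bx\|^2\ge cd\right]\ge1-\tau/n$.
\end{enumerate}
\end{assumption}

We also keep their notation
\[
\Delta\coloneqq\min_i\|\bx_i\|^2,\qquad
\delta\coloneqq\max_{i\ne l}|\bx_i^\top\bx_l|,\qquad
\delta_\bx\coloneqq\max\Big\{\delta,\ \max_i|\bx_i^\top\bx|\Big\},
\]
where $\delta=0$ if $n=1$.

\begin{theorem}\label{thm:membership}
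Suppose that Assumption~\ref{asmp:data} holds and that $d$ is sufficiently large. With probability at least $1-2\tau$ over $\bx_1,\dots,\bx_n,\bx$, every network that satisfies Assumption~\ref{asmp:KKT} has both of the following properties:
\begin{itemize}
\item Every training point has $|\Phi(\bx_i)|=m$.
\item The fresh point has
\[
|\Phi(\bx)|\le\frac{nm(\delta_\bx+1)}{\Delta-n(\delta+1)}=O\left(\frac{nm(\delta_\bx+1)}{\Delta}\right)=o_d(m).
\]
\end{itemize}
\end{theorem}

An attacker who knows $m$ can therefore decide membership with one query, by comparing $|\Phi|$ with $m/2$.

\begin{remark}[On the form of the bound]\label{rmk:delta}
SVS print the middle expression as $O(nm\delta/\Delta)$. The bound derived in their Appendix~B is
\[
\frac{2nm(\delta_\bx+1)}{\Delta+1-2(\delta+1)(n-1)},
\]
which is asymptotically twice ours. The printed $\delta$ has to be read as $\delta_\bx+1$: Appendix~\ref{app:example} shows that the claim fails if either the fresh point or the $+1$ is left out. The conclusion $o_d(m)$ is unaffected.
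\end{remark}

The idea of the proof is as follows. Substituting the KKT equations into the neurons whose input at $\bx$ is nonnegative gives
\[
\Phi(\bx)=\sum_{i=1}^ny_i\,\alpha_i(\bx)\,(\bx_i^\top\bx+1),\qquad\text{where}\qquad 0\le\alpha_i(\bx)\le\alpha_i(\bx_i).
\]
At the training point with the largest coefficient, the diagonal term dominates and the output is $\pm m$. Hence no coefficient, at any input, is much larger than $m/\Delta$. The output is then small at every point that is nearly orthogonal to the support vectors. The fresh point is such a point. A training point that is not a support vector would be one too, and since its output cannot be small, no such training point exists. The complete proof is in Appendix~\ref{app:high}.

\section{One-dimensional input}\label{sec:one}

We now let $d=1$, and assume that the attacker knows $\btheta$ and $m$. A neuron with $w_j\ne0$ has the \emph{breakpoint} $t_j\coloneqq-b_j/w_j$. A \emph{piece} is a closed interval between two consecutive distinct breakpoints, and it is \emph{flat} if all its points lie on the margin. Since $\Phi$ is affine on each piece, a non-flat piece has at most two points on the margin.

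\begin{algorithm}[h]
\caption{The candidate set of SVS}\label{alg:set}
\DontPrintSemicolon
Select every non-flat piece that is adjacent to another non-flat piece\;
Select every non-flat piece that is adjacent to two flat pieces\;
\Return the set $S$ of all points of selected pieces that lie on the margin\;
\end{algorithm}

This is Algorithm~1 of SVS, phrased in terms of pieces.\footnote{SVS assume that the neurons have distinct breakpoints, which we do not need. In that case a piece between two flat pieces has nonzero slope, so its margin points are its two endpoints, which are the points they add. We read their index check $i<n-2$ as $i<k-2$. Our proof is unchanged if the second line selects only some of its pieces.}

\begin{theorem}\label{thm:reconstruction}
Let $\Phi$ be a univariate network that satisfies Assumption~\ref{asmp:KKT} and has a neuron that is active on all training points. Then the set $S$ returned by Algorithm~\ref{alg:set} is finite, and at least $|S|/4$ of its points are training points.
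\end{theorem}

SVS assume in addition that the network is a local optimum of the maximum-margin problem. To see why this is not needed, consider the vectors $(w_j,b_j)/v_j$, which have unit length at a KKT point. If a piece contains no support vector, the vectors of the neurons at its two ends add up to the vector of the always-active neuron. A unit vector in the plane is a sum of two unit vectors in only one way, so there is at most one such piece. The same relation shows that this piece does not lie between two flat ones. We can then assign the selected pieces to training points in $S$, at most two to each. This assignment also accounts for training points shared by overlapping iterations of the original algorithm. The complete proof is in Appendix~\ref{app:one}.

\section{Summary and discussion}

Both privacy attacks of SVS follow in a few steps from the first-order conditions. Membership inference needs only an upper bound on the coefficients of one expansion, and uses stationarity only in the hidden layer. Reconstruction uses stationarity in both layers, and no further optimality.

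\paragraph{Limitations and future work.}
The comparison $\alpha_i(\bx)\le\alpha_i(\bx_i)$ relies on there being one hidden layer, and we do not know a substitute for deeper networks. Our univariate proof uses the always-active neuron, so it does not address the variant of the algorithm in Appendix~G of SVS, which is stated without one.

\appendix

\section{Notations}

Write $\bz=(\bx,1)$, $\bz_i=(\bx_i,1)$ and $\bu_j=(\bw_j,b_j)$, so that $\Phi(\bx)=\sum_jv_j\relu{\bu_j^\top\bz}$. In these coordinates, the stationarity condition in \eqref{eq:kkt} says that for every neuron $j$,
\begin{align}
\bu_j&=v_j\sum_{i=1}^n\lambda_iy_i\sigma'_{i,j}\bz_i,\label{eq:u}\\
v_j&=\sum_{i=1}^n\lambda_iy_i\relu{\bu_j^\top\bz_i}.\label{eq:v}
\end{align}

\section{Proofs for Section~\ref{sec:high}}\label{app:high}

The first lemma is the whole analysis of the network.

\begin{lemma}\label{lma:output}
Suppose that Assumption~\ref{asmp:KKT} holds and that $\gamma\coloneqq\Delta-n(\delta+1)>0$. Then for every $\bx\in\reals^d$,
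\[
|\Phi(\bx)|\le\frac m\gamma\sum_{i:\,\lambda_i>0}|\bx_i^\top\bx+1|.
\]
\end{lemma}

\begin{proof}
The output $\Phi(\bx)$ is the sum of $v_j\bu_j^\top\bz$ over the neurons with $\bu_j^\top\bz\ge0$. Substituting \eqref{eq:u} gives
\begin{equation}\label{eq:expansion}
\Phi(\bx)=\sum_{i=1}^ny_i\,\alpha_i(\bx)\,(\bx_i^\top\bx+1),
\qquad
\alpha_i(\bx)\coloneqq\lambda_i\sum_{j:\,\bu_j^\top\bz\ge0}v_j^2\sigma'_{i,j}.
\end{equation}
The terms $v_j^2\sigma'_{i,j}$ are nonnegative. At $\bx=\bx_i$ the last sum includes all the nonzero ones, because $\sigma'_{i,j}=0$ when $\bu_j^\top\bz_i<0$. Hence $0\le\alpha_i(\bx)\le\alpha_i(\bx_i)$.

Choose $l$ that maximizes $A\coloneqq\alpha_l(\bx_l)$, so that $0\le\alpha_i(\bx)\le A$ for all $i$ and $\bx$. Since $\Phi$ is not identically zero, $A>0$, and so $\lambda_l>0$. Therefore \eqref{eq:expansion} at $\bx_l$ yields
\[
m=y_l\Phi(\bx_l)\ge A(\Delta+1)-(n-1)A(\delta+1)\ge A\gamma.
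\]
Thus every $\alpha_i(\bx)$ lies in $[0,m/\gamma]$, and it vanishes if $\lambda_i=0$. The claim follows from \eqref{eq:expansion}.
\end{proof}

The biases add $1$ to every inner product, so we also need $n=o(d)$. SVS use this implicitly, and it is evident in all their examples. For completeness we derive it from the assumption.

\begin{lemma}\label{lma:size}
If Assumption~\ref{asmp:data} holds with $\tau\le\frac12$, then $n=O(\sqrt d)$.
\end{lemma}

\begin{proof}
For $\bx\sim\Dcal$, let $\bh=\bx/\|\bx\|$ if $\|\bx\|^2\ge cd$, and $\bh=\mathbf0$ otherwise. The matrix $M=\mathbb E[\bh\bh^\top]$ has trace at least $\frac12$. For an independent copy $\bh'$, we always have $|\bh^\top\bh'|\le1$, and we have $|\bh^\top\bh'|\le\epsilon/(cn)$ except with probability $\tau/n^2$. By Cauchy--Schwarz,
\[
\frac1{4d}\le\frac{(\tr M)^2}{d}\le\tr(M^2)=\mathbb E\left[(\bh^\top\bh')^2\right]\le\frac{\epsilon^2/c^2+\tau}{n^2}.\qedhere
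\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:membership}]
We may assume $\tau\le\frac12$, as otherwise there is nothing to prove. Take a union bound over the $\binom{n+1}2\le n^2$ pairs among $\bx_1,\dots,\bx_n,\bx$ and over the $n$ training norms. With probability at least $1-2\tau$, we get $n\delta_\bx\le\epsilon d$ and $\Delta\ge cd$. On this event, Lemma~\ref{lma:size} gives $n(\delta_\bx+1)\le\epsilon d+n=o(d)$. So for large $d$ we have $\gamma\ge cd/2$, and
\[
\rho\coloneqq\frac{n(\delta_\bx+1)}{\gamma}=o_d(1)
\]
is less than $1$. Lemma~\ref{lma:output} gives $|\Phi(\bx)|\le\rho m$, which is the second claim.

If some $\lambda_l$ were zero, the same lemma at $\bx_l$ would give $|\Phi(\bx_l)|\le\rho m<m$, contrary to the definition of $m$. Hence all training points are support vectors, which proves the first claim.
\end{proof}

\section{An example for Remark~\ref{rmk:delta}}\label{app:example}

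This appendix is not used in the proofs. Let $n=3$, let all labels be $1$, and let $\be_1,\dots,\be_d$ be the standard basis. Draw $I\in\{1,\dots,d-1\}$ and $\xi\in\{0,1\}$ uniformly and independently, and let $\Dcal$ be the law of
\[
\big(d-\xi\sqrt d\big)^{1/2}\,\be_I+\xi d^{1/4}\,\be_d.
\]
Every sample has squared norm $d$, and two samples with $I\ne I'$ have inner product $\xi\xi'\sqrt d$. So Assumption~\ref{asmp:data} holds with $\tau=9/(d-1)$.

When $\delta=0$, the single neuron with $\bu=\bz_1+\bz_2+\bz_3$ and $v=\|\bu\|$ satisfies Assumption~\ref{asmp:KKT}, with $\lambda_i=1/v$ and $m=v(d+3)$. Each of the following two events has probability tending to $\frac1{16}$, which exceeds $4\tau$ for large $d$.
\begin{itemize}
\item The four indices $I$ are distinct and $\xi=0$ for all four points. Then $\delta=\delta_\bx=0$, yet $\Phi(\bx)=3m/(d+3)$, so the $+1$ is needed. Theorem~\ref{thm:membership} gives $3m/(d-3)$ here, so its leading constant is sharp.
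\item The four indices are distinct and $\xi=1$ exactly for $\bx_1$ and $\bx$. Then $\delta=0$, yet $\Phi(\bx)=m(\sqrt d+3)/(d+3)$, which is not $O(m/d)$. So $\delta_\bx$ cannot be replaced by $\delta$.
\end{itemize}

\section{Proofs for Section~\ref{sec:one}}\label{app:one}

By \eqref{eq:u}, a neuron with $v_j=0$ has $\bu_j=\mathbf0$, and we discard it. For the other neurons, set
\begin{equation}\label{eq:g}
\bg_j\coloneqq\frac{\bu_j}{v_j}=\sum_{i=1}^n\lambda_iy_i\sigma'_{i,j}\bz_i\in\reals^2.
\end{equation}
If $w_j\ne0$, then $\bg_j=\frac{w_j}{v_j}(1,-t_j)$, so $\bg_j$ determines $t_j$.

\begin{lemma}\label{lma:direction}
Under Assumption~\ref{asmp:KKT}, every $\bg_j$ is a unit vector. Moreover, if $w_jw_l>0$ and $t_j\ne t_l$, then the closed interval between $t_j$ and $t_l$ contains a support vector other than $t_l$.
\end{lemma}

\begin{proof}
Suppose that two neurons $j,l$ satisfy
\begin{equation}\label{eq:pattern}
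\relu{\bu_l^\top\bz_i}=\sigma'_{i,j}\,\bu_l^\top\bz_i\qquad\text{for every support vector }x_i.
\end{equation}
Then \eqref{eq:v} and \eqref{eq:g} give $v_l=\bu_l^\top\bg_j$, that is, $\bg_l^\top\bg_j=1$. Since \eqref{eq:pattern} always holds for $l=j$, the first claim follows.

If the second claim fails, then \eqref{eq:pattern} holds for that pair as well. Indeed, both sides vanish at $t_l$, and outside the interval the inputs of the two neurons are nonzero and have the same sign. The unit vectors $\bg_j$ and $\bg_l$ are then equal, which contradicts $t_j\ne t_l$.
\end{proof}

Call a piece \emph{empty} if it contains no support vector.

\begin{lemma}\label{lma:empty}
Under the assumptions of Theorem~\ref{thm:reconstruction}:
\begin{enumerate}
\item At most one piece is empty.
\item An empty piece is not adjacent to two flat pieces.
\item A piece adjacent to an empty piece has a support vector in its interior.
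\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be the always-active neuron. Let $P=[s,t]$ be an empty piece, and let $j,l$ be any neurons with $t_j=s$ and $t_l=t$. Lemma~\ref{lma:direction} forces $w_jw_l<0$. So at each point outside $P$, one of these neurons has a positive input and the other a negative one. Every support vector thus has $\sigma'_{i,j}+\sigma'_{i,l}=1=\sigma'_{i,a}$, and \eqref{eq:g} gives
\begin{equation}\label{eq:triangle}
\bg_j+\bg_l=\bg_a.
\end{equation}
\begin{enumerate}
\item All three vectors have unit length, so $\bg_j$ and $\bg_l$ are the two rotations of $\bg_a$ by $\pm60^\circ$. Hence $\bg_a$ determines $\{s,t\}$.

\item Suppose that $v_jv_l<0$. Then $p=w_j/v_j$ and $q=w_l/v_l$ have the same sign, and by \eqref{eq:triangle} neuron $a$ has the breakpoint $(ps+qt)/(p+q)\in(s,t)$. This is impossible, since $P$ is a piece. As $j,l$ were arbitrary, the outgoing weights of all neurons with breakpoint $s$ or $t$ have the same sign. A neuron $r$ changes the slope of $\Phi$ by $v_r|w_r|$ at its breakpoint. So the slopes on the two sides of $P$ differ, and cannot both be zero.

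\item Let $Q$ be adjacent to $P$, and let $t_r$ be the endpoint of $Q$ outside $P$. One of $w_j,w_l$ has the sign of $w_r$. By Lemma~\ref{lma:direction}, $P\cup Q$ contains a support vector other than $t_r$. It is not in $P$, so it is in the interior of $Q$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reconstruction}]
Let $N$ be the number of selected pieces. They are non-flat, so $|S|\le2N$. Every support vector in a selected piece belongs to $S$.

Assign each selected piece that is not empty to a support vector that it contains. By Lemma~\ref{lma:empty}, at most one selected piece remains, and it was selected in the first line of the algorithm. It therefore has a non-flat neighbor, which is also selected. Assign it to a support vector in the interior of that neighbor, which exists by the same lemma.

A support vector at a breakpoint receives at most the two pieces that contain it. A support vector in the interior of a piece receives at most that piece and the empty one. Hence $S$ contains at least $N/2\ge|S|/4$ distinct training points.
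\end{proof}

\end{document}
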